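# Transformers without Signatures: A Sharp Scaling Law for Softmax Attention in Path Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for in-context learning (ICL) of path functionals hand the transformer a precomputed signature. We determine what it costs a causal softmax transformer to work from the raw path instead. Suppose it has $L$ attention layers, value dimension $W$ per layer, query–key dimension $r$, and query–key scores of size at most $\Lambda$. Signature levels below $2^L$ can be computed exactly at constant width. From level $2^L$ on, for Brownian motion in dimension at least three observed on a sufficiently fine grid, the optimal mean squared error is
$$
W^{-\gamma_L}\,\Lambda^{-r\gamma_{L-1}},\qquad \gamma_L=(L-1)2^L+1,
$$
up to logarithmic factors. The lower bound is unconditional. It allows real-valued activations, arbitrary positional encodings, and tokenwise networks of any size.

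The proof identifies the effective capacity of a softmax head, about $\Lambda^{r/2}$ values however long its cache, and then tracks the entropy of nested Lévy areas through the layers. The lower bound persists under in-context demonstrations, including dependent ones drawn from a diffusion. For Brownian data, we obtain a necessary and sufficient condition, up to logarithms, for a raw-path transformer to match the rate $1/N$ available from signature features.

## 1 Introduction

**In-context learning in path space.** Cheng, Guo and Hambly (2026) showed that a causal softmax transformer can learn path functionals in context when each path is replaced by its truncated signature. Their experiments compare this design with transformers that encode the raw observations, and suggest that signatures save a substantial amount of model capacity. Their theory does not cover the raw encoders, so it leaves open whether the saving is unavoidable.

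The obstacle for a raw encoder is not a lack of information. A sequential recurrence computes the truncated signature exactly with a state of constant size. An attention layer, however, averages over its inputs, whereas the signature is an ordered product.

**Depth and iterated integrals.** Related questions have been studied for state-space models. Muca Cirone et al. (2024) showed that one diagonal layer is not universal on path space but long chains are. Oury et al. (2026) separated a single block on raw inputs from a block on log-signatures. Heo et al. (2026) tied depth to the derived length of a Lie algebra, and showed that each abelian layer can double the order of a local approximation. In numerical analysis, Clark and Cameron (1980) and Dickinson (2007) proved that $W$ linear measurements leave a mean squared error of order $1/W$ in the Lévy area.

These results do not bound the error of a deep softmax model of given size. Such a model retains every past token, and each new token may query this cache differently. Lower bounds for transformers include those of Sanford et al. (2023) for one layer, and of Chen et al. (2024) and Yang et al. (2025) for several layers on discrete tasks at finite precision. They do not give approximation rates under Wiener measure.

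We therefore ask: how accurately can a softmax transformer of given depth, width and temperature compute the signature of a random path?

**Our work.** We answer this question with matching upper and lower bounds at every depth.

- The first signature level that $L$ layers cannot compute at constant size is $2^L$. From that level on, the optimal error is $W^{-\gamma_L}\Lambda^{-r\gamma_{L-1}}$ up to logarithms (Theorem 3.1).
- The law gives an exchange rate between attention sharpness and width. Scores of size $\Lambda$ multiply the effective width of every layer except the last by $\Lambda^{r/2}$. For $L\ge2$, a transformer of *constant* width can therefore reach any accuracy, and we determine how fast its scores must grow.
- For Brownian data, a raw-path learner can attain risk of order $1/N$ from $N$ demonstrations exactly when $W^{\gamma_L}\Lambda^{r\gamma_{L-1}}\gtrsim N$, up to logarithms. Necessity also holds for dependent diffusion data (Theorem 3.2).

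Several ingredients have classical sources. Our defect correction is in the spirit of Fer's expansion (1958). Using spare tokens for computation follows Pfau et al. (2024). Taylor features for attention appear in Alman and Song (2023), and expansions on pairs of cells in Candès et al. (2009). Our count of the relevant cells uses Minty's parametrization of monotone sets (1962), and the exponent $r/2$ is the one in Bronshtein's entropy bound for convex functions (1976).

## 2 Preliminaries

Constants $c,C>0$ may change from line to line. They depend on the fixed parameters $d,M,L,r$, and on the coefficient vector, moment exponent and drift when these appear. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the $L^\nu$ norm.

### 2.1 Transformer Architecture

The input tokens are $x_1,\dots,x_n\in\mathbb R^d$. An attention head has queries and keys $q_t,k_t\in\mathbb R^r$, key biases $b_t\in\mathbb R$, and value vectors $v_t$. At position $t$ it returns
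$$
\frac{\sum_{s\le t}e^{\langle q_t,k_s\rangle+b_s}\,v_s}{\sum_{s\le t}e^{\langle q_t,k_s\rangle+b_s}}. \tag{2.1}
$$
Let $o_t^\ell$ be the concatenated outputs of the heads in layer $\ell$.

**Definition 2.1 (Transformer class).** A transformer in $\mathsf{TF}(L,W,r,\Lambda,p)$ has $L$ attention layers and the following properties.

1. In layer $\ell$, the quantities $q_t,k_t,b_t,v_t$ are measurable functions of $(t,x_t,o_t^1,\dots,o_t^{\ell-1})$. The prediction $\widehat y$ is a measurable function of $(x_n,o_n^1,\dots,o_n^L)$.
2. These functions are bounded by $e^p$ and are $e^p$-Lipschitz in the attention outputs.
3. In each layer, the value dimensions of the heads sum to at most $W$.
4. All queries and keys have norm at most $\sqrt\Lambda$.

A transformer *with a prefix* also attends to fixed tokens placed before $x_1$. Their keys, biases and values obey the same bounds, and the total number of tokens is at most $e^p$.

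Property 1 covers residual connections, MLP blocks, normalization and positional encodings. It does not limit the size of the residual stream or of the MLPs. At fixed depth, polynomially bounded inputs, dimensions and weights correspond to $p=\mathcal O(\log n)$. The parameter $\Lambda$ is an inverse temperature. Key biases, such as anchor offsets or linear recency penalties, are not counted in $\Lambda$.

### 2.2 Path Representation by the Signature

Let $\mathcal T=\bigoplus_{j=0}^M(\mathbb R^{d+1})^{\otimes j}$ be the tensor algebra truncated at level $M$. Its generators are $e_0$ for time and $e_1,\dots,e_d$ for space. Let $\mathcal T_+$ be the nilpotent ideal of elements with zero constant term.

The tokens are the increments of a path on the uniform grid of $[0,1]$. By Chen's identity, the time-augmented linear interpolation has signature
$$
\mathrm{Sig}(x)=\prod_{t=1}^n\exp(e_0/n+x_t)\in\mathcal T .
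$$
The targets are $f_\beta(x)=\langle\beta,\mathrm{Sig}(x)\rangle$ for $\beta\in\mathcal T$.

**Definition 2.2 (Balanced brackets).** The balanced brackets of height $0$ are $e_1,\dots,e_d$. Those of height $\ell$ are the commutators $[\tau',\tau'']=\tau'\tau''-\tau''\tau'$ of two balanced brackets of height $\ell-1$. They lie in level $2^\ell$. For $M\ge2^L$, we call $\beta$ *generic* if
$$
\langle\beta,\tau\,e_1^{\otimes(M-2^L)}\rangle\ne0
$$
for some balanced bracket $\tau$ of height $L$.

If three tensors of the same level are linearly independent, so are their three pairwise commutators. Hence for $d\ge3$ there are nonzero balanced brackets of every height. It follows that every $\beta$ outside a proper linear subspace is generic, including some single signature coordinates.

## 3 Theory of In-Context Learning from Raw Paths

### 3.1 The Scaling Law

Let $d\ge3$, and let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d/n)$ vectors. The event $\Omega=\{\max_t|x_t|_\infty\le1\}$ fails with probability at most $2dne^{-n/2}$. Define
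$$
\gamma_\ell=(\ell-1)2^\ell+1,\qquad \mathcal R=W^{-\gamma_L}\Lambda^{-r\gamma_{L-1}} .
$$

**Assumption 1 (Fine grid).** For a sufficiently large constant $C_0$, we have $W\ge C_0$, $\Lambda\ge1$, and
$$
(2W\Lambda p)^{C_0}\le n\le e^{p/C_0}.
$$

For example, one may take $n$ polynomial in $W\Lambda$ and $p=C_0\log n$. Powers of $p$ are then polylogarithmic in $W\Lambda$.

**Theorem 3.1 (Scaling law).** *Fix $M,L,r\ge1$ and suppose Assumption 1 holds. The following statements concern the class $\mathsf{TF}(L,W,r,\Lambda,p)$.*

1. *If $M<2^L$, some transformer of constant width with uniform attention outputs $\mathrm{Sig}(x)$ exactly on $\Omega$.*
2. *If $M\ge2^L$, some transformer satisfies*
$$
\mathbb E|\widehat y-\mathrm{Sig}(x)|^2\le p^{C}\,\mathcal R .
$$
3. *If $M\ge2^L$, $\beta$ is generic and $0<\alpha\le1$, then every transformer, with or without a prefix, satisfies*
$$
\big(\mathbb E|\widehat y-f_\beta(x)|^{2\alpha}\big)^{1/\alpha}\ge c\,p^{-C}\,\mathcal R .
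$$

Taking $\alpha=1$ shows that part 2 is optimal. The first cases are as follows.

| Layers | Exact through level | Optimal mean squared error at higher levels |
|---|---|---|
| 1 | 1 | $W^{-1}$ |
| 2 | 3 | $W^{-5}\Lambda^{-r}$ |
| 3 | 7 | $W^{-17}\Lambda^{-5r}$ |
| 4 | 15 | $W^{-49}\Lambda^{-17r}$ |

The first row is the Clark–Cameron rate. Sharpness does not help in the last layer, because each of its heads answers only one relevant query.

### 3.2 In-Context Prediction Risk

Let $\mathrm dZ_t=g(Z_t)\,\mathrm dt+\mathrm dB_t$, where $B$ is Brownian motion and $Z_0$ is fixed. We assume that either $g=0$, or $g$ is globally Lipschitz with $\langle z,g(z)\rangle\le C-c|z|^2$. Let $X_i$ be the $n$ increments of $Z$ on $[i-1,i]$. The label $Y_i$ is $f_\beta(X_i)$ plus independent centered noise of unit variance.

A *raw-path learner* predicts $f_\beta(X_{N+1})$ by applying a transformer in $\mathsf{TF}(L,W,r,\Lambda,p)$ to $X_{N+1}$. The transformer and its prefix may depend in any measurable way on $(X_i,Y_i)_{i\le N}$. This covers a single causal transformer reading the whole raw prompt. It also covers an $L$-layer path encoder followed by any learner that keeps the prediction map within the bounds of Definition 2.1.

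**Theorem 3.2 (ICL from raw paths).** *Let $M\ge2^L$ and suppose Assumption 1 holds.*

1. *For every generic $\beta$, every $N$ and every raw-path learner,*
$$
\mathbb E\big(\widehat y-f_\beta(X_{N+1})\big)^2\ge c\,p^{-C}\,\mathcal R .
$$
2. *If $g=0$, a raw-path learner with one fixed encoder satisfies*
$$
\sup_{|\beta|\le1}\mathbb E\big(\widehat y-f_\beta(X_{N+1})\big)^2\le C/N+p^{C}\,\mathcal R .
$$

The proof is in Appendix B. Up to logarithms, reaching risk $1/N$ takes width $N^{1/\gamma_L}$ at bounded scores. For $L\ge2$, it can instead be reached at bounded width, with scores of size $N^{1/(r\gamma_{L-1})}$. Precomputed signatures remove this cost.

## 4 Proof of Theorem 3.1

Both bounds are expressed through the same function of the effective memory sizes $K_1,\dots,K_L$ of the layers:
$$
\rho(K)^2=\prod_{j=1}^LK_j^{-(2^L-2^{L-j})}. \tag{4.1}
$$
The exponents $2^L-2^{L-j}$ sum to $\gamma_L$ over $j\le L$, and to $2\gamma_{L-1}$ over $j<L$. Thus $\rho(K)^2=\mathcal R$ when $K_j=W\Lambda^{r/2}$ for $j<L$ and $K_L=W$.

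We first construct a transformer with error $\rho(K)$. We then show that attention has no more memory than the construction uses, and that this much memory forces error $\rho(K)$.

### 4.1 Step I: Construction of the Transformer

**Defect correction.** Let $\xi_1,\dots,\xi_{n'}$ be independent time-augmented Brownian increments over durations at most $\delta=1/n'$. Put $G_i=\exp(\xi_i)$, and call $i$ a *round*.

Suppose $K_1\cdots K_L$ divides $n'$. Let $\mathcal P_L$ consist of one block containing all rounds. Form $\mathcal P_{\ell-1}$ by dividing each block of $\mathcal P_\ell$ into $K_\ell$ equal consecutive blocks. A block of $\mathcal P_\ell$ has duration at most $T_\ell=(K_{\ell+1}\cdots K_L)^{-1}$.

Quantities with superscript $\ell$ restart at each block of $\mathcal P_\ell$. The subscript $i-$ denotes the value just before round $i$. At the start of a block, this value is $1$ for $A,H$ and $0$ for $E,\Xi$.

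Set $\Xi^0_i=\Xi^0_{i-}+\xi_i$ and $H^0_i=\exp(\Xi^0_i)$. For $\ell\ge1$, let $P_i^\ell$ be the ordered product of the final values of $H^{\ell-1}$ on the earlier sub-blocks of the current $\mathcal P_\ell$-block. Define
$$
\begin{aligned}
A_i^\ell&=P_i^\ell H_i^{\ell-1}, &\qquad \varepsilon_i^\ell&=A_{i-}^\ell G_i(A_i^\ell)^{-1}-1,\\
E_i^\ell&=E_{i-}^\ell+\varepsilon_i^\ell, & H_i^\ell&=(1+E_i^\ell)A_i^\ell .
\end{aligned} \tag{4.2}
$$
Here $A^\ell$ approximates the running signature, $\varepsilon^\ell$ is its one-step defect, and $H^\ell$ corrects it by the sum of the defects.

**Lemma 4.1.** *For every $\nu\ge2$, $\|A^L_{n'}-G_1\cdots G_{n'}\|_\nu\le C_\nu\rho(K)$. If $M<2^L$, the difference vanishes identically.*

*Proof.* Let $S_i$ be the product of the $G_j$ over the current $\mathcal P_\ell$-block through round $i$. Over the same range, telescoping gives
$$
\prod_j(1+\varepsilon_j^\ell)=S_i(A_i^\ell)^{-1}. \tag{4.3}
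$$
Put $\eta_i^\ell=H_{i-}^\ell G_i(H_i^\ell)^{-1}-1$. For $\ell\ge1$, substitution in (4.2) yields
$$
\varepsilon_i^\ell=P_i^\ell\,\eta_i^{\ell-1}(P_i^\ell)^{-1},\qquad
\eta_i^\ell=E_{i-}^\ell\,\varepsilon_i^\ell\,(1+E_i^\ell)^{-1}. \tag{4.4}
$$
The polynomial $\eta_i^0$ vanishes when $\Xi^0_{i-}=0$ and when $\xi_i=0$. Each of its monomials therefore involves both. In particular, $\eta^0$ starts at level two. By (4.4), $\varepsilon^L$ has no terms below level $2^L$, which proves the second claim.

Say that an adapted sequence $\eta_i\in\mathcal T_+$ has *size* $\rho$ if, for all $\nu\ge2$,
$$
\|\eta_i\|_\nu\le C_\nu\rho\sqrt\delta,\qquad \|\mathbb E[\eta_i\mid\mathcal F_{i-1}]\|_\nu\le C_\nu\rho\,\delta .
$$
Here $\mathcal F_i$ is generated by the first $i$ rounds. Size is preserved under multiplication by predictable factors bounded in every $L^\nu$. The sequence $G_i-1$ has size $1$, so $S_i$ is bounded in every $L^\nu$ by Lemma A.1(a). The observation on monomials shows that $\eta^0$ has size $\rho_1=\sqrt{T_0}$.

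Suppose $\eta^{\ell-1}$ has size $\rho_\ell\le1$. We claim that $A^\ell$ is bounded in every $L^\nu$ and that $\varepsilon^\ell$ has size $\rho_\ell$. This follows by induction on the tensor level $j$. The factor $P_i^\ell$ is predictable and equals either $1$ or an earlier value of $A^\ell$. Level $j$ of $\varepsilon^\ell$ involves only levels below $j$ of $P^\ell$, so it has size $\rho_\ell$. Then (4.3) and Lemma A.1(a) bound level $j$ of $A^\ell$.

Lemma A.1(a) now gives $\|E_i^\ell\|_\nu\le C_\nu\rho_\ell\sqrt{T_\ell}$. Insert
$$
(1+E_i^\ell)^{-1}=(1+E_{i-}^\ell)^{-1}-(1+E_{i-}^\ell)^{-1}\varepsilon_i^\ell(1+E_i^\ell)^{-1}
$$
into (4.4). The first resulting term has size $\rho_{\ell+1}:=\rho_\ell^2\sqrt{T_\ell}$. The second has $L^\nu$ norm at most $C_\nu\rho_{\ell+1}\delta$. Hence $\eta^\ell$ has size $\rho_{\ell+1}$.

Finally, $\rho_L^2=\prod_{\ell=0}^{L-1}T_\ell^{2^{L-1-\ell}}=\rho(K)^2$. Apply Lemma A.1(a) to (4.3) with $\ell=L$. ∎

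**Memory layout.** Give layer $\ell$ a memory of $K_\ell$ slots, one for each sub-block of the current $\mathcal P_\ell$-block. Clear it when that block changes. In round $i$:

- layer 1 adds $\xi_i$ to its current slot;
- layer $\ell+1$ adds $(\varepsilon_i^\ell,\,A_i^\ell-A_{i-}^\ell)$ to its current slot.

The memory of layer $\ell$ then determines $A_i^\ell$. Subtracting the latest addition determines $A_{i-}^\ell$. By induction, each addition to layer $\ell+1$ is a polynomial in $\xi_i$ and the current memories of layers $1,\dots,\ell$.

In a product of elements of $1+\mathcal T_+$, each monomial involves at most $M$ nonconstant factors. The degree of these polynomials is therefore at most a constant $D$. With $\bar K=K_1\cdots K_L$, their coefficients and their numbers of monomials are at most $(2\bar K)^C$.

**Proof of part 1.** Take all $K_\ell=1$, and let each token be a round. Uniform attention, multiplied by $t$, returns the prefix sum of the values. Each token thus reads the whole memory, which has constant size, and computes its own addition to the next layer. Lemma 4.1 gives exactness.

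On $\Omega$ all quantities are at most $n^C$. Clipping the arguments of the tokenwise maps at this size enforces Definition 2.1 and changes nothing on $\Omega$. ∎

**Addressable memory.** For part 2, choose $R\ge\max\{1,c(\Lambda/\log n)^{r/2}\}$ *addresses* in the ball of radius $\sqrt\Lambda$ in $\mathbb R^r$. They are separated by at least $\sqrt{2A\log n}$, where $A$ is a large constant. Number the periods between clearings $j=1,2,\dots$.

To add $v$ at address $k$ during period $j$, a token uses key $k$, value $v$, and bias $n^2j-|k|^2/2$. Tokens that do not write use zero keys, values and biases. Up to a term common to all tokens, a query $q$ gives a writing token the score
$$
n^2j-|q-k|^2/2 .
$$
If address $q$ has been written in the current period, all but $n^{1-A}$ of the attention weight falls uniformly on those writes. The schedule below is deterministic, so the number of writes is known from the position. Multiplying by it recovers the stored sum. Addresses not yet written are known to be zero.

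Store $w=\lfloor cW\rfloor\ge1$ slots at each address, and keep $D$ copies of each memory in separate heads. A token can then read any $D$ stored coordinates. One more head in layer 1, cleared every round, holds $\xi_i$. For small $c$, the total value dimension is at most $W$. We take
$$
K_\ell=wR\quad(\ell<L),\qquad K_L=w .
$$

**Tokens as processors.** No token can read the whole memory, so we distribute each polynomial over many tokens. Take $n'=\bar K^{2^L}$ rounds of $\lfloor n/n'\rfloor$ tokens each. Then $\delta\le\rho(K)^2$. Each round consists of a data phase followed by $L-1$ work phases of at most $(2\bar K)^C$ tokens each.

- A data token adds $e_0/n+x_t$ to layer 1. The sum over the data phase is $\xi_i$.
- A token in work phase $\ell$ ignores its own increment. It reads at most $D$ coordinates from layers $1,\dots,\ell$, forms one monomial, and adds it to the appropriate coordinate in layer $\ell+1$.

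All writes of the round to layers $1,\dots,\ell$ finish before work phase $\ell$. The schedule therefore implements (4.2). The last layer has one address, so token $n$ reads all of its memory and outputs $A_{n'}^L$.

**Proof of part 2.** By Assumption 1, the work phases of a round last at most $\delta^2$. The tokens left over after the final round last at most $\delta$. Lemmas 4.1 and A.1 give
$$
\|A^L_{n'}-\mathrm{Sig}(x)\|_\nu\le C_\nu\big(\rho(K)+\sqrt\delta\big).
$$
Clip the tokenwise maps as before. On $\Omega$, the misplaced attention weight changes the output by at most $n^{C-A}$, with $C$ independent of $A$. Off $\Omega$, the output is at most $n^C$. Since $\rho(K)\ge n^{-1/2}$, taking $A$ large yields
$$
\|\widehat y-\mathrm{Sig}(x)\|_\nu\le C_\nu\rho(K),\qquad \rho(K)^2=w^{-\gamma_L}R^{-2\gamma_{L-1}}\le p^C\mathcal R. \tag{4.5}
$$
This proves part 2. ∎

### 4.2 Step II: Capacity of a Softmax Head

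The next lemma shows that no arrangement of keys and biases stores much more than the separated addresses above. It also provides a summary of the cache that can be merged exactly and in any order. Binning exponents to obtain exact associativity is familiar from reproducible summation (Demmel and Nguyen, 2015).

**Lemma 4.2 (Cache compression).** *Fix $r\ge0$ and $A\ge1$, and let $1\le\Lambda,w\le e^p$. Consider triples $(k,b,v)\in\mathbb R^r\times\mathbb R\times\mathbb R^w$ with $|k|\le\sqrt\Lambda$ and $|b|,|v|\le2e^p$. There is a map $\Phi$ from such triples to a finite commutative monoid $(\mathcal M,\oplus)$ with*
$$
\log|\mathcal M|\le C_A\,w\,\Lambda^{r/2}p^{2r+2}
$$
*and the following property. For any nonempty collection of at most $e^p$ triples, the sum of their images determines (2.1) within $e^{-Ap}$, simultaneously for all $|q|\le\sqrt\Lambda$.*

*Proof.* Let $T=\lceil A'p\rceil$, where $A'$ is a sufficiently large constant. Divide query space and key space into unit cubes, indexed by their lower corners $q^\circ,k^\circ\in\mathbb Z^r$. Keep the cubes that meet the ball of radius $\sqrt\Lambda$.

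*Bins.* For every query cube $q^\circ$, a triple with key in cube $k^\circ$ occupies the bin $(q^\circ,k^\circ,j)$, where $j=\lfloor\langle q^\circ,k\rangle+b\rfloor$. Let $\phi\in[0,1)$ be the corresponding fractional part. Attach to this bin the affine function
$$
\lambda(q)=j+\langle q-q^\circ,k^\circ\rangle
$$
on its query cube. On that cube,
$$
\langle q,k\rangle+b-\lambda(q)=\phi+\langle q-q^\circ,k-k^\circ\rangle\in[0,r+1]. \tag{4.6}
$$
A bin stores the sums over its triples of the vectors $e^\phi(k-k^\circ)^\iota(1,v)$, for multi-indices $\iota$ of degree at most $T$. Each term is rounded to an integer multiple of $e^{-T}$. The integers are added modulo a number of size $e^{\mathcal O(p)}$, large enough to prevent overflow with $e^p$ terms.

Let $\lambda^*(q)$ be the maximum of $\lambda(q)$ over the occupied bins whose query cube contains $q$. Call an occupied bin *alive* if $\lambda(q)\ge\lambda^*(q)-T$ somewhere on its query cube. The summary of a finite collection is its list of alive bins with their sums.

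*Merging.* The summary determines $\lambda^*$, because a maximizing bin is alive. For the union of two collections, $\lambda^*$ is the maximum of the two separate functions. A bin that is alive in the union is therefore alive in each collection that occupies it. Hence the two summaries determine the summary of the union. Summaries thus form a commutative monoid. Let $\Phi$ send a triple to the summary of that triple alone.

*Accuracy.* By (4.6), the denominator in (2.1) is at least $e^{\lambda^*(q)}$. In each alive bin, expand $\exp\langle q-q^\circ,k-k^\circ\rangle$ through degree $T$ and use the stored sums. Truncation, rounding and the omitted bins change each coordinate of the numerator, and the denominator, by at most $Ce^{2p-T}e^{\lambda^*(q)}$. For large $A'$, this gives the stated accuracy.

*Counting.* By (4.6), an alive bin contains a triple $(k,b,v)$ whose score is within $T'=T+r+1$ of the largest score at some $q$ in its query cube. Take such witnesses $(q,k,b)$ and $(q',k',b')$ for two alive bins. Adding
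$$
\langle q,k\rangle+b\ge\langle q,k'\rangle+b'-T',\qquad
\langle q',k'\rangle+b'\ge\langle q',k\rangle+b-T'
$$
eliminates the biases:
$$
\langle q-q',k-k'\rangle\ge-2T' .
$$
If the two bins have the same value of $q^\circ+k^\circ$, then $|(q-q')+(k-k')|^2\le4r$. It follows that $|q-q'|^2\le4r+4T'$.

There are at most $C\Lambda^{r/2}$ values of $q^\circ+k^\circ$. Each therefore accounts for at most $CT^{r/2}$ pairs $(q^\circ,k^\circ)$ among the alive bins. For a fixed pair the functions $\lambda$ differ by integer constants, so at most $T+1$ of its bins are alive. Each bin is described by at most $C(w+1)(T+1)^r$ integers of $\mathcal O(p)$ bits. Multiplying these bounds proves the lemma. ∎

### 4.3 Step III: Entropy of the Signature Given the Hidden States

A *cascade* with $\ell$ layers on an interval of tokens has finite commutative monoids $\mathcal M_1,\dots,\mathcal M_\ell$, fixed initial states, and updates
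$$
z_t^j=z_{t-1}^j\oplus F_t^j(x_t,z_t^1,\dots,z_t^{j-1}).
$$
The maps $F_t^j$ are arbitrary measurable functions. Those of the top layer may also depend on the *final* states of the lower layers. Write $z$ for the final state of all layers.

For a bounded random variable $\theta$, a $\sigma$-field $\mathcal G$ and $s>0$, define
$$
h_s(\theta\mid\mathcal G)=\mathsf H(\lfloor\theta/s\rfloor\mid\mathcal G)+\log s .
$$
Here $\mathsf H$ is Shannon entropy, and $h$ will denote differential entropy. We use three facts.

- **(E1)** If $\zeta$ is independent and uniform on $[0,1]$, then $s(\lfloor\theta/s\rfloor+\zeta)$ is within $s$ of $\theta$. Its conditional differential entropy is $h_s(\theta\mid\mathcal G)$.
- **(E2)** If $|\theta-\theta'|\le s$, then $h_s(\theta\mid\mathcal G)\ge h(\theta'\mid\mathcal G)-\log3$. Indeed, $\lfloor\theta/s\rfloor$ confines $\theta'$ to an interval of length $3s$.
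- **(E3)** If $\varphi$ is $\mathcal G$-measurable and $0<\alpha\le1$, then $\mathbb E|\theta-\varphi|^\alpha\ge c_\alpha e^{\alpha h_s(\theta\mid\mathcal G)}-s^\alpha$. This follows from (E1) and the maximum-entropy bound $h(V)\le\alpha^{-1}\log\mathbb E|V|^\alpha+C_\alpha$.

In this subsection, the increments are conditioned on $|x_t|_\infty\le1$. They remain independent, as do their coordinates. Signatures are those of the *rounded path*, whose increments are rounded toward zero to $n^{-a}\mathbb Z^d$ for an integer $a$. The cascade still receives the unrounded increments.

Fix integers $K_j\ge\log|\mathcal M_j|+\log^2n$ for $j\le L$, and suppose that
$$
n_0=\Big\lfloor \frac{n}{2\prod_j(2K_j)}\Big\rfloor\ge1 .
$$
Define
$$
n_\ell=2K_\ell n_{\ell-1},\qquad \sigma_0^2=(K_1\cdots K_L)^{-1},\qquad \sigma_\ell=\sigma_{\ell-1}^2\sqrt{K_\ell}.
$$
Then $n_L\le n/2$ and $\sigma_L=\rho(K)$.

**Lemma 4.3 (Residual entropy).** *There is a constant $C_1=C_1(d,L)$ such that the following holds for $a\ge1+LC_1$ and $0\le\ell\le L$. Consider an $\ell$-layer cascade on $n_\ell$ tokens and a nonzero balanced bracket $\tau$ of height $\ell$. Let $S$ be the signature through level $2^\ell$, and put $\theta=\langle S,\tau\rangle/|\tau|^2$. Then*
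$$
h_{s_\ell}(\theta\mid z,\,S-\theta\tau)\ge\log\sigma_\ell-C_a,\qquad s_\ell=n^{1-a+\ell C_1}.
$$

*Proof.* Through level $2^L$, every rounded path with at most $n$ steps has a signature of norm at most $n^{C_2}$, where $C_2$ does not depend on $a$. Its coordinates have common denominator $(2^L)!\,n^{a2^L}$. There are therefore at most $n^{C_a}$ such signatures.

For $\ell=0$, the variable $\theta$ is one coordinate of the total increment, and is independent of $S-\theta\tau$. It is within $s_0$ of a sum of $n_0$ independent variables with densities at most $C\sqrt n$. The entropy power inequality and (E2) give
$$
h_{s_0}(\theta)\ge\tfrac12\log(n_0/n)-C\ge\log\sigma_0-C .
$$

For $\ell\ge1$, write $\tau=[\tau',\tau'']$, $K=K_\ell$ and $s=s_{\ell-1}$. Divide the interval into consecutive blocks $I_1,J_1,\dots,I_K,J_K$ of $n_{\ell-1}$ tokens each. Assign the bracket $\tau'$ to the blocks $I_i$ and $\tau''$ to the blocks $J_j$. Let $\theta(I_i)$ and $\theta(J_j)$ be the corresponding coordinates of the block signatures.

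*Conditioning on the boundaries.* Let the discrete variable $\mathcal B$ record:

- the states of the lower $\ell-1$ layers at all block boundaries;
- each block signature through level $2^{\ell-1}$, with the component along its assigned bracket removed.

Each event $\{\mathcal B=\mathbf b\}$ is a product of events on the separate blocks. The blocks are therefore conditionally independent.

The state entering a block is independent of that block's increments. Given this state, the lower layers form an $(\ell-1)$-layer cascade on the block. By the product structure, the conditional law of the block given $\mathcal B$ depends only on its two boundary states and its recorded signature. Averaging the induction hypothesis over the entering state gives
$$
h_s(\theta(I_i)\mid\mathcal B)\ge\log\sigma_{\ell-1}-C_a,\qquad
h_s(\theta(J_j)\mid\mathcal B)\ge\log\sigma_{\ell-1}-C_a. \tag{4.7}
$$

*An exact bilinear form.* Fix a value $\mathbf b$ and a reference input $x^\circ$ that produces it. Let $u_i$ and $y_j$ be the deviations of $\theta(I_i)$ and $\theta(J_j)$ from their values at $x^\circ$. Write $x_I$ and $x_J$ for the increments in the two families of blocks.

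The signature of $I_i$ differs from its reference value by $u_i\tau'$ plus terms above level $2^{\ell-1}$. For $J_j$ the leading difference is $y_j\tau''$. Through level $2^\ell$, a term in Chen's identity that involves two differences can contain only their leading parts. Consequently,
$$
\begin{aligned}
S(x_I,x_J)={}&S(x_I,x_J^\circ)+S(x_I^\circ,x_J)-S(x_I^\circ,x_J^\circ)\\
&+\Big(\sum_iu_i\Big)\Big(\sum_jy_j\Big)\tau''\tau'+(u^\top Uy)\,\tau,
\end{aligned} \tag{4.8}
$$
where $U_{ij}=\mathbf 1_{\{i\le j\}}$. Note that $\det U=1$.

*A short message.* Given $\mathbf b$, each top-layer contribution depends only on the increments in its own block. This remains true if it uses the final lower-layer states, since $\mathbf b$ records them. Let $\mu$ consist of three items:

- the sum of the top-layer contributions from all the blocks $I_i$;
- the signature $S(x_I,x_J^\circ)$;
- the number $\sum_iu_i$.

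Then $\mu$ is a function of $x_I$ with at most $|\mathcal M_\ell|\,n^{C_a}$ values.

By commutativity, $(\mathcal B,\mu,x_J)$ determines $z$. By (4.8), it also determines $S-\theta\tau$ and $\theta-u^\top Uy$.

*Entropy of the bilinear form.* Apply (E1) independently to the block coordinates, and subtract their reference values. This produces vectors $\widetilde u,\widetilde y$ whose coordinates are conditionally independent, have magnitude at most $3n^{C_2}$, and have densities at most $1/s$. For a suitable $C_1$,
$$
|\widetilde u^\top U\widetilde y-u^\top Uy|\le5K^2n^{C_2}s\le s_\ell .
$$
Given $\mathcal B$, the pair $(\widetilde u,\mu)$ is independent of $(x_J,\widetilde y)$. Further conditioning only decreases entropy, so (E2) gives
$$
h_{s_\ell}(\theta\mid z,S-\theta\tau)\ge h_{s_\ell}(\theta\mid\mathcal B,\mu,x_J,\widetilde y)\ge h(\widetilde u^\top U\widetilde y\mid\mathcal B,\mu,\widetilde y)-\log3 .
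$$
Apply Lemma A.2 for each $\mathbf b$, with $B=n^{C_a}$. Its last term is bounded by a constant, because $\log|\mathcal M_\ell|+\log^2n\le K\le n$. Averaging over $\mathbf b$ and using (4.7), we obtain the lower bound
$$
2\log\sigma_{\ell-1}+\tfrac12\log K-C_a=\log\sigma_\ell-C_a . \qquad ∎
$$

### 4.4 The Error-bound Analysis

We now prove part 3. Fix a large integer $a$, depending only on $d,M,L$. Put $\kappa=M-2^L$, and choose a bracket $\tau$ for $\beta$ as in Definition 2.2. For a sufficiently large constant $C_a$, set
$$
K_j=\lceil C_aW\Lambda^{r/2}p^{2r+2}\rceil\quad(j<L),\qquad K_L=\lceil C_aWp^2\rceil .
$$
Assumption 1 ensures $n_0\ge1$. By (4.1),
$$
\rho(K)^2\ge c\,p^{-C}\mathcal R,\qquad \rho(K)^2\ge n^{-2^L}. \tag{4.9}
$$
Call the first $n_L$ increments the *front* and the others the *tail*. Condition the front on $|x_t|_\infty\le1$, and fix the tail for now.

**Reduction to level $2^L$.** For $m=0,\dots,\kappa$, obtain $x^{(m)}$ by adding $m e_1/(n-n_L)$ to every tail increment. Let $\Delta^\kappa$ denote the $\kappa$-th finite difference in $m$.

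Level $j$ of the tail signature is a polynomial in $m$ with leading term $m^je_1^{\otimes j}/j!$. Applying $\Delta^\kappa$ to the tail signature therefore gives an element $\Gamma$ equal to $e_1^{\otimes\kappa}$ plus higher levels. Let $S$ and $\theta$ be as in Lemma 4.3 for the rounded front. Chen's identity gives
$$
\Delta^\kappa f_\beta(x^{(m)})=\theta\,\langle\beta,\tau e_1^{\otimes\kappa}\rangle+\langle\beta,(S-\theta\tau)\Gamma\rangle+\mathcal O(n^{C-a}|\Gamma|). \tag{4.10}
$$
The last term is the rounding error, and its exponent $C$ does not depend on $a$.

**Reduction to a cascade.** Process the layers $\ell<L$ in order. Replace each head by its summary from Lemma 4.2, and pass the decoded outputs to the next layer. The summaries of the prefix are the initial states. Taking products over the heads gives monoids with $\log|\mathcal M_\ell|\le C_AW\Lambda^{r/2}p^{2r+2}$.

In layer $L$, only the queries at position $n$ matter. For each of the $\kappa+1$ fixed tails, these queries are determined by the lower-layer states at the end of the front. Once a query is known, $\langle q_n,k_t\rangle+b_t$ is just a bias of magnitude at most $2e^p$. We may therefore use Lemma 4.2 with $r=0$. Taking the product over heads and tails gives a top layer with $\log|\mathcal M_L|\le C_AWp^2$.

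We have obtained a cascade on the front whose final state $z$ determines approximate predictions for all the $x^{(m)}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence each exact layer is $e^{Cp}$-Lipschitz in the lower attention outputs, measured by their maximum over positions. The approximate predictions are thus within $e^{(C-A)p}$ of the true ones. Choose $A$ so that this is at most $n^{-a}$, and then choose $C_a$ so that Lemma 4.3 applies.

**From entropy to risk.** Write $\mathrm{err}=\widehat y-f_\beta$. The coefficient of $\theta$ in (4.10) is nonzero. Lemma 4.3 and (E3) therefore give
$$
\mathbb E_{\rm front}\big|\Delta^\kappa\mathrm{err}(x^{(m)})\big|^\alpha\ge c\,\rho(K)^\alpha-C\big(n^{C-a}(1+|\Gamma|)\big)^\alpha .
$$
Average over the tail, using $\mathbb E|\Gamma|\le n^C$. By (4.9), the subtracted term is negligible when $a$ is large enough and $n$ is large. Removing the conditioning on the front costs at most a factor of two. By subadditivity of $|\cdot|^\alpha$, some $m\le\kappa$ satisfies
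$$
\mathbb E|\mathrm{err}(x^{(m)})|^\alpha\ge c\,\rho(K)^\alpha .
$$
The density of the law of $x^{(m)}$ with respect to that of $x$ has second moment $\exp(m^2n/(n-n_L))\le e^{2\kappa^2}$. Cauchy–Schwarz now gives $\mathbb E|\mathrm{err}(x)|^{2\alpha}\ge c\,\rho(K)^{2\alpha}$. Together with (4.9), this proves part 3. ∎

## 5 Conclusion

Depth decides which signature levels softmax attention computes exactly. Beyond those levels, width and sharpness buy accuracy at the rate $W^{-\gamma_L}\Lambda^{-r\gamma_{L-1}}$, and demonstrations cannot improve this rate. This is the cost that precomputed signatures remove.

The law concerns representation, so it does not say that training finds the optimal transformer. Our construction uses position-dependent polynomial maps and large key biases. The lower bound remains valid if either is restricted, but it may then cease to be attained. We have not determined the logarithmic factors, or the rates for $d\le2$, coarse grids, growing $r$, or fractional noise.

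## Appendix A. Technical Lemmas

We use the notion of size from the proof of Lemma 4.1, with $\delta=1/n'$.

**Lemma A.1 (Products of small increments).**

*(a) Suppose $\eta_i$ has size $\rho\le1$. Over any range of at most $T/\delta$ consecutive indices, with $T\le1$, both $\sum\eta_i$ and $\prod(1+\eta_i)-1$ have $L^\nu$ norm at most $C_\nu\rho\sqrt T$.*

*(b) Let $G_1',\dots,G'_{n'}$ be the signatures of independent time-augmented Brownian segments of duration at most $\delta$, or of their polygonal interpolations on deterministic grids. Let $\xi_i$ be the increment of segment $i$, omitting a deterministic final portion of duration at most $\delta^2$. In the polygonal case this portion consists of whole steps. Then*
$$
\Big\|\prod_i G_i'-\prod_i\exp(\xi_i)\Big\|_\nu\le C_\nu\sqrt\delta .
$$

*Proof.* (a) Burkholder's inequality bounds the martingale part of the sum by $C_\nu\rho\sqrt T$. The conditional means contribute at most $C_\nu\rho T$. By nilpotence, the product minus $1$ is a sum of at most $M$ iterated sums. Each is a sum of the $\eta_i$ multiplied by a predictable iterated sum of lower order. Induction and Hölder's inequality give the claim.

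(b) Put $G_i=\exp(\xi_i)$. By Brownian scaling and (a), level $j$ of $G_i$ and of $G_i'$ has $L^\nu$ norm $\mathcal O(\delta^{j/2})$. At level one, their difference has norm $\mathcal O(\delta)$ and mean $\mathcal O(\delta^2)$. For either type of segment, the expected second level at duration $T$ is
$$
\tfrac T2\sum_{j=1}^de_j\otimes e_j+\tfrac{T^2}2e_0\otimes e_0 .
$$
Thus $G_i'-G_i$ has norm $\mathcal O(\delta)$ and mean $\mathcal O(\delta^{3/2})$, so it has size $\sqrt\delta$. Since $\|G_i^{-1}-1\|_\nu=\mathcal O(\sqrt\delta)$, the same is true of
$$
\eta_i=S_{i-1}(G_i'-G_i)G_i^{-1}S_{i-1}^{-1},\qquad S_i=G_1\cdots G_i .
$$
Now $\prod(1+\eta_i)=(\prod G_i')S_{n'}^{-1}$, and (a) applies. ∎

The next lemma uses the following inequality of Zamir and Feder (1993). Let $V$ have independent coordinates with finite differential entropies. Let $V^*$ have independent Gaussian coordinates with the same entropies. Then $h(QV)\ge h(QV^*)$ for every matrix $Q$ of full row rank.

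**Lemma A.2 (Entropy of a bilinear form).** *Let $u,y\in\mathbb R^K$ be bounded random vectors with bounded densities. Let $\mu$ take at most $e^m$ values, with $(u,\mu)$ independent of $y$. Suppose the coordinates of $y$ are independent, and that their magnitudes and densities are at most $B\ge2$. If $\det U=1$, then*
$$
h(u^\top Uy\mid\mu,y)\ge\frac{h(u)+h(y)}K+\frac12\log K-C-\frac{m+C\log(BK)\log(2K)}K ,
$$
*where $C$ is an absolute constant.*

*Proof.* Let the rows of the $K\times K$ matrix $\mathbf Y$ be independent copies of $y$, independent of $(u,\mu)$. Subadditivity of entropy and a change of variables give
$$
K\,h(u^\top Uy\mid\mu,y)\ge h(\mathbf YU^\top u\mid\mu,\mathbf Y)\ge h(u)-m+\mathbb E\log|\det\mathbf Y| . \tag{A.1}
$$
Set $y_i'=y_ie^{-h(y_i)}$. These coordinates have entropy zero, and $|y'|\le B':=B^2\sqrt K$. The correspondingly rescaled matrix $\mathbf Y'$ satisfies
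$$
\log|\det\mathbf Y|=h(y)+\log|\det\mathbf Y'| .
$$

Let $Q$ be any $j\times K$ matrix with orthonormal rows. The Zamir–Feder inequality gives $h(Qy')\ge0$. Let $\omega_j\le(C/j)^{j/2}$ be the area of the unit sphere in $\mathbb R^j$. The function $|v|^{1/2-j}/(2\omega_j\sqrt{B'})$ is a probability density on the ball of radius $B'$. Gibbs' inequality with this density yields
$$
0\le(j-\tfrac12)\,\mathbb E\log|Qy'|+\log(2\omega_j\sqrt{B'}) .
$$
Therefore
$$
\mathbb E\log|Qy'|\ge\tfrac12\log j-C-\frac{\log B'}j .
$$
The quantity $|\det\mathbf Y'|$ is the product of the distances from each row to the span of the preceding rows. Condition on those rows, and apply the last bound with $j=K,K-1,\dots,1$. This gives
$$
\mathbb E\log|\det\mathbf Y'|\ge\tfrac K2\log K-CK-C\log B'\log(2K).
$$
Substitution in (A.1) completes the proof. ∎

## Appendix B. Proof of Theorem 3.2

**Lower bound.** Condition on the process through time $N$ and on the demonstration labels. The transformer and its prefix are then fixed. If $g=0$, Theorem 3.1(3) applies directly.

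Otherwise, Itô's formula and dissipativity give $\sup_N\mathbb E|Z_N|^2\le C$. Hence $|Z_N|\le C$ with probability at least $1/2$. Fix such a starting point $z$. By Girsanov's theorem, the law $\mathbb Q$ of $(Z_{N+t}-z)_{t\le1}$ has density
$$
\mathcal D=\exp\Big(\int_0^1g(z+B_t)\cdot\mathrm dB_t-\frac12\int_0^1|g(z+B_t)|^2\,\mathrm dt\Big)
$$
with respect to Wiener measure $\mathbb P$. Cauchy–Schwarz and the exponential supermartingale bound give
$$
\mathbb E_{\mathbb P}\mathcal D^{-\eta}\le\Big(\mathbb E_{\mathbb P}\exp\Big((2\eta^2+\eta)\int_0^1|g(z+B_t)|^2\,\mathrm dt\Big)\Big)^{1/2}.
$$
The drift has linear growth and $\sup_t|B_t|$ has Gaussian tails. The right side is therefore at most $C$ for a small fixed $\eta>0$. With $\alpha=\eta/(1+\eta)$, Hölder's inequality yields
$$
\mathbb E_{\mathbb P}|\mathrm{err}|^{2\alpha}\le\big(\mathbb E_{\mathbb Q}\,\mathrm{err}^2\big)^\alpha\big(\mathbb E_{\mathbb P}\mathcal D^{-\eta}\big)^{1-\alpha}.
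$$
Theorem 3.1(3) now bounds $\mathbb E_{\mathbb Q}\,\mathrm{err}^2$ from below. Averaging over the past proves part 1.

**Upper bound.** Let $\widehat\psi_i$ be the output of the encoder from Section 4.1 on $X_i$, and write $\rho=\rho(K)\ge n^{-1/2}$. Let $\psi_i$ be the Stratonovich signature of the underlying Brownian segment. By (4.5) and Lemma A.1(b),
$$
\|\widehat\psi_i-\psi_i\|_4+\|\mathrm{Sig}(X_i)-\psi_i\|_4\le C\rho .
$$
The matrix $\Sigma=\mathbb E\psi_i\psi_i^\top$ depends only on $d$ and $M$, so its pseudoinverse satisfies $\|\Sigma^+\|\le C$. Let $\widehat\beta$ be the projection of
$$
\Sigma^+\,\frac1N\sum_{i=1}^N\widehat\psi_iY_i
$$
onto the unit ball, and predict $\widehat y=\langle\widehat\beta,\widehat\psi_{N+1}\rangle$. This is a raw-path learner.

The summands $\widehat\psi_iY_i$ are independent, have bounded second moments, and have means within $C\rho$ of $\Sigma\beta$. The vector $\beta'=\Sigma^+\Sigma\beta$ lies in the unit ball. Hence
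$$
\mathbb E|\widehat\beta-\beta'|^2\le C(1/N+\rho^2).
$$
Since $\langle\beta',\psi_{N+1}\rangle=\langle\beta,\psi_{N+1}\rangle$ almost surely, the prediction error equals
$$
\langle\widehat\beta,\widehat\psi_{N+1}-\psi_{N+1}\rangle+\langle\widehat\beta-\beta',\psi_{N+1}\rangle+\langle\beta,\psi_{N+1}-\mathrm{Sig}(X_{N+1})\rangle .
$$
The query is independent of $\widehat\beta$, so this expression has second moment at most $C(1/N+\rho^2)$. Part 2 follows from (4.5). ∎
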